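# Storage capacity of asymmetric neural networks: replica symmetry is exact if and only if it is stable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the storage of random memories in a diluted recurrent network whose synaptic matrix has a prescribed degree of asymmetry. This constraint couples all the neurons and makes the problem nonconvex. Gardner, Gutfreund and Yekutieli predicted its satisfiability threshold by assuming site symmetry and replica symmetry. For every nonnegative margin and every asymmetry parameter in $(-1,1)$, we prove that their value is the true threshold if and only if the de Almeida–Thouless condition holds. Otherwise the capacity is strictly smaller. At zero margin, the prediction is exact precisely when the asymmetry parameter is at least $1/\pi$. For margins above $\kappa_*\approx0.278$, the whole predicted phase diagram is exact.

## 1 Introduction

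A recurrent network remembers a pattern when that pattern is a fixed point of its dynamics [1]. Gardner asked how many random patterns can be stored by the best choice of synapses [2]. If the two synapses joining a pair of neurons are unrelated, the question splits into one convex perceptron problem per neuron, and her answer is a theorem [3].

Gardner, Gutfreund and Yekutieli (GGY) [4] prescribed the correlation $\eta$ between reciprocal synapses and computed the capacity of a diluted network with replicas. Aguirre-López, Pastore and Franz [5] explained the unusual transition that this calculation gives at strong asymmetry. They also computed its de Almeida–Thouless (dAT) instability [6], which they found only at margins below about $0.28$. Two points remained unsettled.

(i) The calculation replaces products of reciprocal couplings by their average over sites. Since one pattern entry enters the constraints of many neurons, the usual cavity theory does not justify this step. Whether it is too strong an assumption is left open in [5].

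(ii) The dAT test is local, while the problem is nonconvex. At zero margin, for instance, relaxing the quadratic constraints to inequalities erases all dependence on $\eta$. A locally stable saddle point could therefore give the wrong threshold.

We settle both points for the satisfiability threshold: the GGY value is always an upper bound, and it is attained exactly when the dAT condition holds. We know of no published proof of either direction.

For the Sherrington–Kirkpatrick model, the analogous equivalence is due to Toninelli [7] and Lopatto [8]. A variational formula for a single spherical perceptron has recently been obtained [9], but it does not cover neurons coupled through reciprocal weights and shared patterns. Our proof uses no Parisi formula.

Several ideas are borrowed. Matching Gordon's inequality [10] with message passing in a nonconvex problem follows [11], and our iteration is analyzed as in [12, 13]. Replacing a sparse system edge by edge goes back to [14, 15]. Gaussian comparison after conditioning on an iteration appears in [16], and sharpening Gordon's bound through large deviations is Stojnic's idea [17]. The step specific to this model is a restriction on the Lagrange multipliers, under which assumption (i) can be proved.

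The paper is organized as follows. Sec. 2 states the result and Sec. 3 constructs solutions. Sec. 4 reduces unsatisfiability to a Gaussian problem, which Sec. 5 analyzes. Sec. 6 discusses what remains open. Two technical lemmas are proved in the appendices.

## 2 The storage problem at fixed asymmetry

Let $G$ be a uniformly random $C$-regular graph on $N$ neurons, in the diluted regime

$$\log\log N\ll\log C\ll\log N. \tag{1}$$

Neuron $i$ carries an independent uniform vector $\xi_i\in\{\pm1\}^P$, where $P=\lfloor\alpha C\rfloor$. Put $g^\mu_{ij}=\xi_i^\mu\xi_j^\mu$. Given $\kappa\ge0$ and $-1<\eta<1$, we look for couplings such that

$$\sum_{j\in\partial i}J_{ij}^2=C,\qquad \sum_{j\in\partial i}J_{ij}J_{ji}=\eta C\qquad\text{for all }i, \tag{2}$$

$$\Delta_i^\mu(J):=C^{-1/2}\sum_{j\in\partial i}g_{ij}^\mu J_{ij}>\kappa\qquad\text{for all }i,\mu. \tag{3}$$

Let $z$ be a standard Gaussian with distribution function $\Phi$. Let $m(t)$ and $v(t)$ be the mean and variance of $f_*(z)=(t-z)_+$. We omit the argument $t$, so that $m^2+v=\Phi+tm$. With $\eta_\pm=(1\pm\eta)/2$, the replica symmetric equations of [4, 5] at overlap one are

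$$\kappa=t+xm,\qquad \alpha(1+x)^2\Big(m^2+\frac v2\Big)=\eta_+,\qquad \alpha(1-x)^2\frac v2=\eta_-. \tag{4}$$

The variable $r$ of [5] is $\kappa-t$. Set $\eta_0=(\kappa^2-2)/(\kappa^2+2)$.

**Lemma 1.** For $\eta>\eta_0$, Eq. (4) has a unique solution $(t,x,\alpha_{\rm RS})$ with $|x|<1$. The value $x$ increases with $\eta$, and

$$\sqrt{\alpha_{\rm RS}}=\min_{s\in\mathbb R}\frac{\sqrt{\eta_+(m(s)^2+v(s)/2)}+\sqrt{\eta_-v(s)/2}}{\Phi(s)+\kappa m(s)}\le\sqrt2 . \tag{5}$$

*Proof.* The first equation determines $t$ continuously from $x$. The others require $\eta_+/\eta_-=(1+x)^2(1+2m^2/v)/(1-x)^2$, which diverges as $x\to1$. As $x\to-1$ we have $t\to\infty$, $v\to1$ and $(1+x)m\to\kappa$, so the ratio tends to $\kappa^2/2$. This gives existence.

For any solution, multiply $z+f_*(z)+xm\ge\kappa$ by $(s-z)_+$ and average. With $c=\operatorname{Cov}(f_*,(s-z)_+)$,

$$\Phi(s)+\kappa m(s)\le(1+x)\big(m\,m(s)+c/2\big)+(1-x)c/2 .$$

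By Cauchy–Schwarz and (4), this is at most $\alpha^{-1/2}$ times the numerator in (5). Equality holds throughout exactly when $s=t$. This proves the formula and uniqueness, hence monotonicity. Taking $s=0$ gives the bound $\sqrt2$. ∎

Define $\Lambda=\alpha_{\rm RS}(1+x^2)\Phi$. The replicon eigenvalue of [5] at capacity has the sign of

$$1-\Lambda=\alpha_{\rm RS}\,m\,\big[(1+x^2)\kappa+x(1-x^2)m\big]. \tag{6}$$

For $\eta\le\eta_0$ the prediction is the straight line $\alpha_{\rm RS}=\eta_+/\kappa^2$, and we put $\Lambda=2\alpha_{\rm RS}\le\eta_-<1$. This easier case is included for completeness. Below, "whp" means with probability tending to one.

**Theorem.** Let $\kappa\ge0$ and $-1<\eta<1$, and assume (1).

(a) If $\alpha<\alpha_{\rm RS}/\max(1,\Lambda)$, then (2)–(3) has a solution whp.

(b) If $\alpha>\alpha_{\rm RS}$, then whp it has none.

(c) If $\Lambda>1$, there is $\alpha'<\alpha_{\rm RS}$ such that for every $\alpha>\alpha'$ it has none whp.

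Thus $\alpha_{\rm RS}$ is the satisfiability threshold if and only if $\Lambda\le1$.

At $\kappa=0$, Eq. (6) makes this condition $x\ge0$, that is, $\eta\ge1/\pi$. In general $\Lambda>1$ means $(1+x^2)t+2xm<0$. Solving for $x$ shows that this occurs for some $\eta$ exactly when

$$\kappa<\kappa_*:=\max_{t>0}\frac{\sqrt{m^2-t^2}\,\big(m-\sqrt{m^2-t^2}\big)}{t}.$$

Numerically, $\kappa_*\approx0.278$.

We use three facts, each valid whp.

- **(F1)** Under a suitable coupling, $G$ lies between two binomial random graphs of mean degree $(1+o(1))C$. This holds whenever $\log^4N\ll C\ll N$ [18, Theorem 1.2].
- **(F2)** The matrix $X_i$ with columns $g_{ij}$, $j\in\partial i$, has independent sign entries. Hence $\|X_i\|\le K_0\sqrt C$ for all $i$.
- **(F3)** For fixed $D$, every polynomial $\Psi$ of degree at most $D$ on $\{\pm1\}^P$ satisfies $N^{-1}\sum_i\Psi(\xi_i)^2\le2\,\mathbb E\Psi^2$. To see this, apply Hoeffding's inequality to the Gram matrix of the $N^{o(1)}$ monomials.

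Since $C\gg\log N$, laws of large numbers for independent subexponential variables hold in all rows simultaneously. Norms of arrays, other than the operator norms of $X_i$ and $\Gamma_i$, are Euclidean unless indicated.

## 3 Satisfiable phase: cavity approach

Fix $\alpha$ as in (a). If $\eta>\eta_0$, put $p_*=f_*-m$ and $b_*=(1+x)m$. Otherwise put $p_*(z)=-z$, $b_*=\kappa$ and $x=-1$. In both cases $z+b_*+p_*(z)\ge\kappa$, and we can fix $b>b_*$ such that, for $p=p_*$,

$$\alpha\Big[b^2+\tfrac12(1+x)^2\mathbb Ep^2\Big]<\eta_+,\qquad \tfrac12\alpha(1-x)^2\mathbb Ep^2<\eta_-,\qquad \alpha(1+x^2)\,\mathbb Ep'^2<1. \tag{7}$$

Given $\epsilon>0$, let $p$ be a truncation of the Hermite series of $p_*$ with $\mathbb E(p-p_*)^2\le\epsilon^2$. It is centered and still satisfies (7). Call $\sigma_\pm^2$ the slacks in the first two inequalities.

By (F1), $G$ contains independent binomial graphs $G_0,\dots,G_3$. The first has mean degree $(1-o(1))C$ and the others have mean degree $\log^2N$. Delete from $G_0$ the edges of the others, and one edge from each cycle shorter than a large constant. These cycles are vertex-disjoint whp, by a first moment bound and $C=N^{o(1)}$. The resulting graph $G'$ has large girth and all degrees $(1+o(1))C$. We first work on $G'$.

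### 3.1 Messages and their convergence

Let $\omega=\sigma_+\omega^++\sigma_-\omega^-$, where $\omega^+$ and $\omega^-$ are independent symmetric and antisymmetric random sign matrices. Start from independent signs $J^0_{ij\setminus\mu}=J^0_{ij}$ and iterate

$$z^k_{i\setminus j,\mu}=C^{-1/2}\sum_{l\in\partial i\setminus j}g_{il}^\mu J^k_{il\setminus\mu},$$

$$J^{k+1}_{ij\setminus\mu}=\omega_{ij}+C^{-1/2}\sum_{\nu\ne\mu}g_{ij}^\nu\big[b+p(z^k_{i\setminus j,\nu})+x\,p(z^k_{j\setminus i,\nu})\big].$$

Define $z^k_{i\mu}$ and $J^k_{ij}$ by restoring the omitted term. Then, identically,

$$\Delta_i^\mu(J^{k+1})=z_{i\mu}^{k+1}+\frac1C\sum_{j\in\partial i}\big[b+p(z^k_{i\setminus j,\mu})+x\,p(z^k_{j\setminus i,\mu})\big]. \tag{8}$$

**Lemma 2.** For large fixed $k$, whp $J=J^{k+1}$ satisfies the following for every $i$. Both $\sum_jJ_{ij}^2$ and $\sum_jJ_{ji}^2$ equal $(1+o(1))C$, and

$$\sum_jJ_{ij}J_{ji}=(\eta+o(1))C,\qquad\sum_\mu(\kappa+b-b_*-\Delta_i^\mu)_+^2\le9\epsilon^2P .$$

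*Proof.* Consider the complete bipartite graph between patterns and edges, whose link $(\mu,e)$ carries the sign $g_e^\mu$. Within a ball of $G'$ that is a tree, these signs are independent.

A fixed product of our variables expands as a sum over bounded rooted forests, mapped into this bipartite graph without backtracking. The root label is $e$ for a variable $J$, and $\mu$ for a variable $z$. A forest with $L$ links has weight $O(C^{-L/2})$. We compare with the *tree model*, where every sign is replaced by an independent copy indexed by the path from the root label.

In either model, a term has mean zero unless each link of its image is covered at least twice. Every component of the image contains a root. The image therefore has at most $L/2$ non-root labels, and strictly fewer unless it is a forest with one root per component. Each such label has $O(C)$ choices. If the image is such a forest, a non-backtracking path is determined by its endpoint, so the two expectations agree. Hence all moments agree up to $O(C^{-1/2})$.

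In the tree model each sum has independent symmetric terms, and the messages from the two ends of an edge are independent. By induction and the central limit theorem,

$$\mathbb E(J_{ij}^k)^2\to1,\qquad \mathbb EJ_{ij}^{k+1}J_{ji}^{k+1}\to\eta .$$

Moreover $(z^k,z^{k+1})$ converges in moments to a standard Gaussian pair of correlation $\rho_k$, where $\rho_0=0$ and

$$1-\rho_{k+1}=\alpha(1+x^2)\big[\mathbb Ep^2-\mathbb E\,p(z^k)p(z^{k+1})\big]\le\alpha(1+x^2)\,\mathbb Ep'^2\,(1-\rho_k).$$

The inequality follows from the Hermite expansion. By (7), we can choose $k$ with $2(1-\rho_k)\le\epsilon^2$.

Variables with different root labels are independent in the tree model, as are the $z_{j\setminus i,\mu}$ for different $j$. Thus the following have variance $O(C^{-1/2})$ on $G'$: the three quadratic row averages, the empirical moments over $\mu$ of $(z^k_{i\mu},z^{k+1}_{i\mu})$, and $C^{-1}\sum_jp(z^k_{j\setminus i,\mu})$. Also $p(z^k_{i\setminus j,\mu})-p(z^k_{i\mu})$ has second moment $O(1/C)$.

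All of these are polynomials of bounded degree in independent signs. By hypercontractivity [19], a deviation of $C^{-1/8}$ has probability at most $e^{-C^c}$, and (1) permits a union bound. Eq. (8) now gives, uniformly,

$$\Delta_i^\mu\ge\kappa+b-b_*-|z_{i\mu}^{k+1}-z_{i\mu}^k|-|p-p_*|(z^k_{i\mu})-o(1),$$

and the last assertion follows. ∎

### 3.2 Exact solutions

We first repair the violated pattern constraints by a Kashin decomposition, as in [20]. For a fixed unit vector $\lambda$, Khintchine's inequality and concentration give $\|X_i^T\lambda\|_1\ge C/2$ with probability $1-e^{-cC}$. A net argument gives the bound $C/4$ for all unit vectors with at most $c'C$ nonzero entries.

Split a general $\lambda$ into its $c'C$ largest entries and a remainder, whose norm is at most $\|\lambda\|_1/\sqrt{c'C}$. Using (F2), we obtain

$$\sqrt P\,|\lambda|\le K\big(C^{-1/2}\|X_i^T\lambda\|_1+\|\lambda\|_1\big).$$

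By duality, every $u\in\mathbb R^P$ equals $C^{-1/2}X_iy+y'$ with $\|y\|_\infty,\|y'\|_\infty\le K|u|/\sqrt P$. Apply this to the deficit in Lemma 2, and add $y$ to row $i$. Each coupling moves by $O(\epsilon)$, and all gaps become at least $\kappa+b-b_*-O(\epsilon)$.

Next multiply $J$ by $\sqrt{1-s}$, where $s=\sqrt\epsilon$. The two sums in (2) now fall short by $(s+O(\epsilon))C$ and $(s\eta+O(\epsilon))C$.

Choose a uniformly random Hamilton cycle in each of $G_1$ and $G_2$. These exist whp [21], and by symmetry they are independent uniform cycles. Their union $R$ is 4-regular, and its least eigenvalue is at least $-2\sqrt3-o(1)>-7/2$ whp [22]. Therefore

$$\sum_{ij\in R}|y_i+y_j|\ge\tfrac14\|y\|_1 .$$

This holds first for $y\in\{0,\pm1\}^N$, and then for all $y$ by integrating over level sets. By duality there are edge weights $\tau_e=(s\eta/4+O(\epsilon))C$ whose sum at each neuron is exactly its missing asymmetry. Add the weights of parallel edges, and on each edge choose $|J_{ij}|=|J_{ji}|$ with product $\tau_e$.

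Each row still lacks $(s(1-|\eta|)+O(\epsilon))C>0$ or more of its squared norm. The graph $G_3\setminus R$ has minimum degree at least two, so we can assign a distinct incident edge to each neuron. Put the missing norm on that edge, and set the reverse coupling to zero.

Now (2) holds exactly. Each row received at most five entries of size $O(\sqrt{sC})$, so the gaps moved by $O(\epsilon^{1/4})$. For small $\epsilon$, Eq. (3) holds too. This proves (a).

## 4 Unsatisfiable phase: reduction to a Gaussian model

Put $W_{ij}=P^{-1/2}\sum_\mu g_{ij}^\mu$. Whp $\sum_eW_e^2=(1+o(1))NC/2$. Summing (3) gives

$$\kappa NP\le\sqrt{P/C}\,\sum_eW_e(J_{ij}+J_{ji})\le(1+o(1))\sqrt{\alpha\eta_+}\,NC,$$

which proves (b) for $\eta\le\eta_0$.

From now on $\eta>\eta_0$, the pair $(t,x)$ solves (4), and $\alpha$ is close to $\alpha_{\rm RS}$. We fix a small $\epsilon>0$. Constants in $O(\cdot)$ in Secs. 4 and 5 do not depend on it.

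For an edge $e$ write $J_e=(J_{ij},J_{ji})$, and define

$$\Sigma=\sqrt{\alpha_{\rm RS}}\begin{pmatrix}1&x\\x&1\end{pmatrix},\qquad Q(J_e)=\tfrac12J_e\cdot\Sigma^{-1}J_e,\qquad E=\tfrac12\sqrt{\alpha_{\rm RS}}\,(\Phi+\kappa m).$$

By (4), the constraints (2) imply $\sum_eQ(J_e)=NCE$. We also have

$$J_e\cdot Y_e-Q(J_e)=\tfrac12Y_e\cdot\Sigma Y_e-Q(J_e-\Sigma Y_e). \tag{9}$$

If $Y_e$ is centered, with variances $m^2+v$ and covariance $m^2$, then the first term on the right has mean $2E$.

### 4.1 Multipliers and site symmetry

For $\lambda\in\mathbb R^{N\times P}$, put $\tilde\lambda=\lambda-m$ and $Y_{ij}(\lambda)=P^{-1/2}g_{ij}\cdot\lambda_i$. An overline on a product denotes its average over $(i,\mu)$. Then

$$\sum_eJ_e\cdot Y_e(\lambda)=NC\sqrt{P/C}\;\overline{\lambda\Delta}.$$

Let $f\ge0$ be a conditional expectation of $f_*$ on a finite partition of $\mathbb R$, with $\mathbb E(f-f_*)^2\le\epsilon^2$. Given $D$ and $\delta$, let $\mathcal L$ consist of the arrays $\lambda$ with entries in the range of $f$ that satisfy two conditions.

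- **(L1)** The empirical law of each row is within quadratic Wasserstein distance $2\epsilon$ of the law of $f_*(z)$.
- **(L2)** For every polynomial map $\Psi:\{\pm1\}^P\to\mathbb R^P$ of degree at most $D$,
$$\frac1{NP}\sum_i\big(\tilde\lambda_i\cdot\Psi(\xi_i)\big)^2\le\delta^2\,\mathbb E|\Psi|^2.$$

A *Gaussian edge* has independent uniform ends $i,j$, and independent standard Gaussian marks $w_e\in\mathbb R$ and $\Gamma_{ij},\Gamma_{ji}\in\mathbb R^P$. Its fields are

$$\hat Y_{ij}(\lambda)=mw_e+P^{-1/2}\,\Gamma_{ij}\cdot\tilde\lambda_i,\qquad \hat Y_{ji}(\lambda)=mw_e+P^{-1/2}\,\Gamma_{ji}\cdot\tilde\lambda_j .$$

The two ends thus share only one scalar. The next lemma, proved in Appendix A, is our form of the site-symmetric assumption.

**Lemma 3.** Fix $r$, a bounded continuous function $T$, and $\epsilon'>0$. There are $D,\delta$ with the following property, for large $P$ and $\xi$ satisfying (F3). For all $\lambda^1,\dots,\lambda^r\in\mathcal L$ and $\theta^1,\dots,\theta^r\in\{\pm1\}^N$, the expectation of

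$$T\big((\theta_i^a,\theta_j^a,Y_{ij}(\lambda^a),Y_{ji}(\lambda^a))_{a\le r}\big)$$

over independent uniform $i,j$ changes by at most $\epsilon'$ when $Y$ is replaced by $\hat Y$.

### 4.2 Large couplings

Eq. (2) allows a few couplings to carry much of the norm, and these do not produce Gaussian fields. We treat them separately.

By (F1), we may regard $G$ as a subgraph of a multigraph with $n=(1+o(1))NC/2$ numbered edges, whose ends are independent and uniform. Given $B'$, a *large part* is a set $S\subset[n]$ with values $J_S$ in $(\epsilon^2\mathbb Z)^2\setminus\{0\}$, whose rows satisfy

$$\|J_{S,i}\|_1\le C/B',\qquad \ell_i:=|J_{S,i}|^2/C\le1.$$

Write $\ell=N^{-1}\sum_i\ell_i$. Counting lattice points in $\ell_1$ balls gives at most $e^{\sigma C}$ possible rows at a neuron of $G$. It also gives at most $e^{\sigma NC}$ pairs $(S,J_S)$, irrespective of the ends. Here $\sigma\to0$ as $B'\to\infty$.

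With independent standard Gaussians $z_i^\mu$ and $\chi_{ij}^\mu$, define

$$\hat z_i^\mu=\sqrt{1-\ell_i}\,z_i^\mu+C^{-1/2}\sum_j(J_S)_{ij}\,g_{ij}^\mu|\chi_{ij}^\mu|,\qquad \zeta_i^\mu=\sqrt{1-\ell_i}\,z_i^\mu+\Delta_i^\mu(J_S).$$

For a fixed large part on $G$ and random $\xi$, the variable $\hat z_i^\mu$ is exactly standard Gaussian. Put $c_t=1-\sqrt{2/\pi}$ if $t\ge0$, and $c_t=1/3$ if $t<0$.

**Lemma 4.** We have $\mathbb E[f_*(\hat z_i^\mu)\zeta_i^\mu]\le-\Phi\,(1-c_t\ell_i)$, and

$$\sqrt{\alpha_{\rm RS}}\,c_t\Phi<\varrho:=\frac1{2\sqrt{\alpha_{\rm RS}}\,(1+|x|)}. \tag{10}$$

*Proof.* The Gaussian part of $\zeta$ contributes $-(1-\ell_i)\Phi$. Let a large coupling have modulus $c\sqrt C$. Differentiating in the correlation shows that it contributes

$$-c\,\sqrt{2/\pi}\int_0^c\Phi\big(t/\sqrt{1-s^2}\big)\,ds .$$

For $t\ge0$, this is at most $-c^2\sqrt{2/\pi}\,\Phi$.

For $t<0$ the integrand decreases, so the contribution is at most $c^2$ times its value at $c=1$, which is $-m$. In this case (4) forces $x>0$ and $t+m>0$, hence $t>-0.3$. Since $m$ is log-concave, $m/\Phi=m/m'$ increases with $t$, and it exceeds $2/3$ at $t=-0.3$. This proves the first claim.

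For (10) we need $2c_t\alpha_{\rm RS}\Phi(1+|x|)<1$. Eq. (4) and $\Phi\le\sqrt v$ give $\alpha_{\rm RS}\Phi(1+|x|)\le\sqrt{2\alpha_{\rm RS}}\le2$, which suffices for $t\ge0$. For $t<0$, Eq. (6) gives $\Lambda\le1$, so the same quantity is at most $(1+x)/(1+x^2)<3/2$. ∎

Call a large part *regular* if $\|\Delta(J_S)\|^2\le K_0^2\ell NC$ and, with probability at least $1-1/N$ over $(z,\chi)$,

$$f(\hat z)\in\mathcal L,\qquad \overline{f(\hat z)\zeta}\le-\Phi(1-c_t\ell)+2\epsilon . \tag{11}$$

This property depends only on $\xi$, $J_S$ and the ends of the edges in $S$.

**Lemma 5.** Given $\epsilon,D,\delta$, if $B'$ is large enough, then whp every large part supported on $G$ is regular. For large $N$, (F3) alone implies that the empty part is regular.

The proof is in Appendix B.

### 4.3 Comparison of the two models

Fix $\xi$ satisfying (F3) and a regular large part, and make all edges outside $S$ Gaussian. Define

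$$\hat F=\frac1{NC}\max_J\min_{\lambda\in\mathcal L}\Big\{\sum_{e\in S}J_e\cdot Y_e(\lambda)+\sum_{e\notin S}\big[J_e\cdot\hat Y_e(\lambda)-Q(J_e)\big]\Big\}.$$

The maximum is over couplings outside $S$ whose rows satisfy $|J_i|^2=C(1-\ell_i)$.

**Proposition 6.** Let $u:[0,1]\to\mathbb R$. Suppose that for all $D,\delta$, all large $B'$ and all large $N$, every regular large part has $\hat F\le u(\ell)$ with probability at least $1/2$. Then whp, for every $J$ on $G$ satisfying (2), there are $\ell\in[0,1]$ and $\lambda\ge0$ satisfying (L1) such that

$$\sqrt\alpha\;\overline{\lambda\Delta}\le E+u(\ell)-\varrho\ell+O(\epsilon). \tag{12}$$

*Proof.* **Discretization.** Fix $B\ge1$. For $e\notin S$, let $J_e$ range over $\mathcal B=(\epsilon^2\mathbb Z\cap[-B,B])^2$. Let $[Y]$ be $Y$ clipped at $\pm B/\epsilon$. For $\theta\in\{\pm1\}^N$, put

$$h_e=J_e\cdot[Y_e(\lambda)]-Q(J_e)+\epsilon^{-1}(\theta_iJ_{ij}^2+\theta_jJ_{ji}^2),$$

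$$H=\sum_{e\in S}J_e\cdot Y_e(\lambda)+\sum_{e\notin S}h_e-\epsilon^{-1}C\sum_i\theta_i(1-\ell_i).$$

Let $F=(NC)^{-1}\max_J\min_{\lambda,\theta}H$, and let $F'$ be its version with Gaussian edges. The minimum over $\theta$ subtracts the penalty $\epsilon^{-1}\sum_i\big||J_i|^2-C(1-\ell_i)\big|$.

**Replacement of the edges.** Smooth $F$ by nested Gibbs measures (compare [23]):

$$F_\beta=\frac1{\beta NC}\log\sum_J\Big(\sum_{\lambda,\theta}e^{-\beta H}\Big)^{-1}.$$

The alphabets are finite, so some $\beta$ independent of $D,\delta,N$ gives $|F-F_\beta|\le\epsilon$. Inserting the edge $e$ into the system without it increases $\beta NCF_\beta$ by

$$\log\sum_{J_e\in\mathcal B}\Big\langle\big\langle e^{-\beta h_e}\big\rangle_J^{-1}\Big\rangle .$$

The inner average is over $(\lambda,\theta)$ and the outer one is over $J$. Both measures are independent of $e$.

Since $h_e$ is bounded, we can approximate the reciprocal and the logarithm uniformly by polynomials. The increment becomes a fixed finite sum of averages of functions covered by Lemma 3. Choose $D,\delta$ accordingly and replace the edges one at a time. This gives $|\mathbb EF-\mathbb EF'|=O(\epsilon)$, conditionally on $\xi$ and the large part.

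**The Gaussian side.** Let $\Gamma_i$ have columns $\Gamma_{ij}$. Whp $\|\Gamma_i\|=O(\sqrt C)$ for all $i$, so $\|\hat Y(\lambda)\|^2=O(NC)$ throughout $\mathcal L$. Removing the clipping therefore costs $O(\epsilon)NC$.

Let $d$ be the distance of $J$ from the product of the row spheres. Moving $J$ onto it lowers the concave objective by at most $O(\sqrt{NC})\,d$, whereas the penalty is at least $d^2/\epsilon$. Hence $F'\le\hat F+O(\epsilon)$ whp.

By bounded differences, $F$ and $F'$ lie within $\epsilon$ of their means with probability $1-e^{-cNC}$, where $c=c(B,\epsilon)$. It follows that $\mathbb EF\le u(\ell)+O(\epsilon)$. Choose $B'=B'(B)\ge B/\epsilon^2$ so large that $\sigma<c$ and Lemma 5 applies. By a union bound, whp $F\le u(\ell)+O(\epsilon)$ for every large part on $G$.

**Choice of the scale.** Apply this with $B_1=1$ and $B_{r+1}=B'(B_r)$, for $r\le\lceil\epsilon^{-4}\rceil$. Let $J$ satisfy (2). For some $r$, the entries with $B_r<|J_{ij}|\le B_{r+1}$ have total square at most $\epsilon^4NC$. Erase them.

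Let $S$ contain the edges with an entry exceeding $B_{r+1}$ in modulus. Erase the smaller entries on these edges, and round everything toward zero to $\epsilon^2\mathbb Z$. The result is admissible for $F$ and lies within $O(\epsilon^2\sqrt{NC})$ of $J$.

By (F2), these changes, the clipping and the penalty together cost $O(\epsilon)NC$. Finally, $Q(J_e)\ge\varrho|J_e|^2$ gives $\sum_{e\notin S}Q(J_e)\le NC(E-\varrho\ell+O(\epsilon))$. This proves (12). ∎

## 5 The replica symmetric bound and its instability

We use Gordon's theorem [10] in the following form. Let $u_i(J)$, $y_i(\lambda)$ and $R(J,\lambda)$ be continuous on compact sets. Let $\Gamma_i,\omega_i,z_i,\gamma_i$ be independent standard Gaussian arrays. Then

$$\max_J\min_\lambda\Big\{R+\sum_i\big(y_i\cdot\Gamma_iu_i+\omega_i|u_i||y_i|\big)\Big\}\preceq\max_J\min_\lambda\Big\{R+\sum_i\big(|u_i|\,z_i\cdot y_i+|y_i|\,\gamma_i\cdot u_i\big)\Big\}, \tag{13}$$

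where $\preceq$ denotes stochastic domination. Indeed, the covariances differ by

$$\sum_i(|u_i||u_i'|-u_i\cdot u_i')(|y_i||y_i'|-y_i\cdot y_i'),$$

which is nonnegative and vanishes when $J=J'$.

### 5.1 The upper bound

Put $F_0=E-\sqrt\alpha\,\Phi$. Apply (13) to $\hat F$, with $u_i=J_i$ and $y_i=\tilde\lambda_i/\sqrt P$. The terms in $\omega$ are $o(NC)$ whp. On the right, choose $\lambda=f(\hat z)$.

The large part and the terms in $z$ add up to $NC\big(\sqrt\alpha\,\overline{\lambda\zeta}+o(1)\big)$. By (L1), $|y_i|=\sqrt v+O(\epsilon)$, so (9) bounds the remaining terms by $NC(E+O(\epsilon))$. By (11), whp and uniformly in the regular large part,

$$\hat F\le F_0+\sqrt\alpha\,c_t\Phi\,\ell+O(\epsilon). \tag{14}$$

For $\alpha$ close to $\alpha_{\rm RS}$, Proposition 6 and (10) give $\sqrt\alpha\,\overline{\lambda\Delta}\le2E-\sqrt\alpha\,\Phi+O(\epsilon)$. A solution of (3) has $\overline{\lambda\Delta}\ge\kappa m-O(\epsilon)$. Together these imply

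$$(\sqrt\alpha-\sqrt{\alpha_{\rm RS}})(\Phi+\kappa m)\le O(\epsilon).$$

Since $\epsilon$ is arbitrary and satisfiability is monotone in $P$, part (b) follows.

### 5.2 Beyond the dAT line

**Proposition 7.** Suppose that $\Lambda>1$, $\alpha=\alpha_{\rm RS}$ and $S=\emptyset$. There is $c_1>0$ such that, for all small $\epsilon$ and all $D,\delta$, whp $\hat F\le F_0-c_1$.

*Proof.* We reveal part of the disorder, show that it fixes certain projections of any near-optimal $J$, and then improve (13) on the remainder.

**Conditioning.** Let $\psi(q)=\operatorname{Cov}(f_*(z),f_*(z'))$, for standard Gaussians of correlation $q$, and put

$$\Theta(q)=\alpha\big[(1+x)^2m^2+(1+x^2)\psi(q)\big].$$

On $[0,1]$ this function is increasing and strictly convex. It satisfies $\Theta(0)>0$, $\Theta(1)=1$ and $\Theta'(1)=\Lambda>1$. Thus the sequence $q_0=0$, $q_{k+1}=\Theta(q_k)$ increases to some $q_*<1$, and

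$$\Theta(q)<q\qquad\text{for }q_*<q<1. \tag{15}$$

Put $a_l^2=q_l-q_{l-1}$ and $b_l^2=\psi(q_l)-\psi(q_{l-1})$. At stage $k$, put $a^2=1-q_k$ and $b^2=v-\psi(q_k)$. For independent standard Gaussian arrays, define

$$Z=\sum_{l\le k}a_lz^l+az,\qquad Y=mw+\sum_{l\le k}b_l\gamma^l+b\gamma,$$

$$U^1_{ij}=w_e,\qquad U^{l+1}_{ij}=\frac{\gamma_{ij}^l+x\gamma_{ji}^l}{\sqrt{1+x^2}},\qquad b_lV^l=\mathbb E[f_*(Z)\mid z^{\le l}]-\mathbb E[f_*(Z)\mid z^{<l}].$$

Then $\Sigma Y=\sum_{l\le k+1}a_lU^l+b\Sigma\gamma$. In each row, the families $U_i^l/\sqrt C$ and $V_i^l/\sqrt P$ are asymptotically orthonormal.

We generate $z^1,\gamma^1,z^2,\dots$ from the disorder, in this order. Let hats denote Gram–Schmidt orthonormalization. Take $z_i^l=\Gamma_i\hat U_i^l$, resampling its component in the span of $V_i^{<l}$. Take $\gamma_i^l=\Gamma_i^T\hat V_i^l$, resampling its component in the span of $U_i^{\le l}$. By Gaussian conditioning, each is standard Gaussian and independent of the past.

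Let $\mathcal G_k$ be the information revealed by stage $k$, including the ends and $w$. Given $\mathcal G_k$,

$$\Gamma_i=\sum_{l\le k}\Big[C^{-1/2}z_i^l(U_i^l)^T+P^{-1/2}V_i^l(\gamma_i^l)^T\Big]+\Pi_i\Gamma_i'\Pi_i'+o(\sqrt C).$$

Here $\Gamma_i'$ is an independent standard Gaussian matrix. The projections $\Pi_i$ and $\Pi'_i$ remove the spans of $V_i^{\le k}$ and $U_i^{\le k}$. The error is $\mathcal G_k$-measurable, and the stated bound holds in operator norm for all $i$ whp.

Restrict $J$ and $\lambda$ to

$$\mathcal J_k(\tau)=\Big\{J:\ \frac1N\sum_i\sum_{l\le k}\Big(\frac{U_i^l\cdot J_i}C-a_l\Big)^2\le\tau^2\Big\},$$

$$\mathcal L_k=\Big\{\lambda\in\mathcal L:\ \Big|\frac{V_i^l\cdot\tilde\lambda_i}P-b_l\Big|\le2\epsilon\ \text{ for all }i\text{ and }l\le k\Big\}.$$

Restricting $\lambda$ can only increase the value. Whp $f(Z)\in\mathcal L_k$, by Lemma 5 and the law of large numbers.

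Put $J^\parallel=\sum_{l\le k}a_lU^l$ and $\lambda^\parallel=\sum_{l\le k}b_lV^l$. From here on, constants may depend on $k$. Up to relative errors $O(\tau+\epsilon)$ in mean square over rows,

$$\Pi_i'J_i=J_i-J_i^\parallel,\qquad |\Pi_i'J_i|=a\sqrt C,\qquad \Pi_i\tilde\lambda_i=\tilde\lambda_i-\lambda_i^\parallel,\qquad|\Pi_i\tilde\lambda_i|=b\sqrt P .$$

Apply (13) to $\Gamma'$, conditionally on $\mathcal G_k$. We have $\|z\|^2+\|\gamma\|^2=O(NC)$ except with probability $e^{-NC}$. On that event the auxiliary objective is

$$\alpha^{-1/2}\big(\tilde\lambda\cdot Z-a\,\lambda^\parallel\cdot z\big)+\sum_e\big[J_e\cdot Y_e-Q(J_e)\big]-b\,J^\parallel\cdot\gamma+O(\tau+\epsilon)NC. \tag{16}$$

**Fixing the next projection.** Choose $\lambda=f(Z)$. By (9), whp the expression (16) is at most

$$NCF_0-\sum_eQ(J_e-\Sigma Y_e)+O(\tau+\epsilon)NC .$$

Also $U_i^{k+1}\cdot(\Sigma Y)_i/C=a_{k+1}+o(1)$ for all $i$. If $\tau\le\tau'/2$, every $J\in\mathcal J_k(\tau)\setminus\mathcal J_{k+1}(\tau')$ therefore has $\|J-\Sigma Y\|^2\ge\tau'^2NC/2$. We conclude:

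(★) For each $k$ and $\tau'>0$, there are $\tau,c>0$ such that, for small $\epsilon$, the value on $\mathcal J_k(\tau)\setminus\mathcal J_{k+1}(\tau')$ is at most $F_0-c$ whp.

**Fluctuations of the auxiliary value.** Let $\phi'=f_*-m$, with $\mathbb E\phi=0$. Let $\Xi$ be the following sum minus its conditional mean given $\mathcal G_k$:

$$\alpha^{-1/2}\sum_{i,\mu}\big[\phi(Z)-a\lambda^\parallel z\big]_i^\mu+\sum_e\Big[\tfrac12Y_e\cdot\Sigma Y_e-b\,J_e^\parallel\cdot\gamma_e\Big].$$

The subtracted mean is $NC(E+o(1))$ whp. Unconditionally, $\Xi$ is a sum over two independent families of i.i.d. centered subexponential variables.

By Hermite expansion, the first family contributes variance $(NC+o(NC))\int_{q_k}^1(1-q)\,d\psi(q)$. In the second, the linear and quadratic parts in $\gamma$ contribute, per unit $NC$,

$$b^2a_{k+1}^2+\tfrac12b^2(1-q_{k+1})=a^2b^2-\int_{q_k}^1(1-\Theta(q))\,d\psi(q).$$

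Hence $\operatorname{Var}\Xi/NC$ tends to

$$\varsigma^2=a^2b^2+\int_{q_k}^1(\Theta(q)-q)\,d\psi(q).$$

By (15), we can fix $k$ so large that $\varsigma<ab$.

Let $s>0$ be small, and take $\tau=s^2$ and $\epsilon\le s^2$. Let $\mathcal T$ be the set of $z$ for which

$$f(Z)\in\mathcal L_k,\qquad \overline{(f-f_*)^2(Z)}\le4\epsilon^2,\qquad |\overline{\phi(Z)}|\le\epsilon,\qquad\overline{(f(Z)-m)Z}\le-\Phi+2\epsilon .$$

Whp its conditional probability is at least $1/2$. By Gaussian concentration, $z$ lies within $2s\sqrt{NC}$ of some $z^0\in\mathcal T$, except with probability $e^{-s^2NC}$.

Use the multiplier $\lambda=f(Z^0)\in\mathcal L_k$ associated with $z^0$. Since $\phi'$ is 1-Lipschitz,

$$\tilde\lambda\cdot Z=\tilde\lambda\cdot Z^0+\tilde\lambda\cdot(Z-Z^0)\le-NP\Phi+\sum_{i,\mu}\phi(Z_i^\mu)+O(s^2)NC .$$

With (9) and (16), this bounds the auxiliary value by $NCF_0+\Xi+O(s^2)NC$.

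**Comparison of the tails.** The event that $\omega_i\ge s\sqrt C$ for all $i$ is independent of the model. It has probability $\exp[-(1+o(1))s^2NC/2]$. On this event, the terms in $\omega$ add at least $(sab-O(s^2))NC$ to the left side of (13).

Let $M$ be the normalized value on $\mathcal J_k(\tau)\times\mathcal L_k$. Average the conditional inequality (13) over the good $\mathcal G_k$-measurable events above. This gives

$$\mathbb P(M>F_0-s^2)\le o(1)+e^{(1+o(1))s^2NC/2}\Big[2e^{-s^2NC}+\mathbb P\big(\Xi>(sab-O(s^2))NC\big)\Big].$$

By Chernoff's bound, the last probability is at most

$$\exp\Big[-(1-O(s))\frac{a^2b^2}{\varsigma^2}\,\frac{s^2NC}2\Big].$$

Since $\varsigma<ab$, for a small fixed $s$ we have $M\le F_0-s^2$ whp.

Finally, apply (★) at stages $k-1,\dots,0$, in this order. The set $\mathcal J_0$ contains every admissible $J$. Each $J$ thus belongs to one of $k+1$ sets, and on each set the value is below $F_0$ by a constant independent of $\epsilon$. ∎

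We can now prove (c). Keep $\alpha=\alpha_{\rm RS}$. For a regular large part, drop its term from $\hat F$, add $|S|$ Gaussian edges with zero couplings, and move each row to the sphere of radius $\sqrt C$. This changes the objective by $O(\sqrt\ell)NC$. By (14) and Proposition 7, Proposition 6 applies with

$$u(\ell)=F_0+\min\big\{\sqrt\alpha\,c_t\Phi\,\ell,\ -c_1+K\sqrt\ell\big\}+O(\epsilon).$$

By (10), the minimum minus $\varrho\ell$ is bounded above by a negative constant on $[0,1]$. Moreover $E+F_0=\sqrt\alpha\,\kappa m$. So there is $c_0>0$, independent of $\epsilon$, such that whp every $J$ obeying (2) admits $\lambda\ge0$ satisfying (L1) and

$$\overline{\lambda(\Delta-\kappa)}\le-c_0+O(\epsilon).$$

Suppose that $J$ stores the first $(1-s)P$ patterns. By (L1), (F2) and Cauchy–Schwarz, the left side is then at least $-O(s^{1/4}+\epsilon)$. This is impossible for small $s$ and $\epsilon$, which completes the proof of the theorem.

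## 6 Discussion

The number $\Lambda$ enters the proof twice. In Sec. 3 it bounds the contraction rate of the cavity equations, which converge at every load below the replica symmetric one when $\Lambda\le1$. In Sec. 5.2, the condition $\Lambda>1$ leaves a fraction $1-q_*$ of the couplings undetermined by the revealed disorder. The fluctuations of that remainder are incompatible with the replica symmetric value.

The site-symmetric assumption questioned in [5] is harmless for the threshold in the whole stable region. Nothing needs to be assumed about the synaptic matrix. It suffices to choose multipliers that are uncorrelated with the patterns, and (10) shows that concentrating the norm on a few synapses does not help.

Some questions remain. When $\Lambda>1$, we place the capacity between $\alpha_{\rm RS}/\Lambda$ and a value strictly below $\alpha_{\rm RS}$, but we do not identify it or describe the overlap distribution. We do not treat the volume of solutions, the endpoints $\eta=\pm1$, or the fully connected network. For fixed parameters, our proofs need only $(\log N)^A\le C\le N^{1/A}$ with a large constant $A$. They do not reach the borderline $C\asymp\log N$ mentioned in [4].

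## A Decoupling the two ends of an edge

We prove Lemma 3. If it fails, there is a sequence of counterexamples with $D,P\to\infty$ and $\delta\to0$. The Gaussian fields are uniformly subgaussian, so it suffices to show that all mixed moments agree in the limit.

Write $Y_{ij}(\lambda)=mW_{ij}+P^{-1/2}\tilde\lambda_i\cdot g_{ij}$. By polarization and expansion in Hermite polynomials, we need only show that

$$\mathbb E_{i,j}\big[\phi_i\phi_j'\,H_p(W_{ij})\,H_k(u_i\cdot g_{ij})\,H_l(u_j'\cdot g_{ij})\big]\to0\qquad\text{for }(p,k,l)\ne(0,0,0). \tag{17}$$

Here $\phi,\phi'$ are bounded, and $u,u'$ are fixed linear combinations of the arrays $\tilde\lambda^a/\sqrt P$. The monic Hermite polynomials have variance parameters $1$, $|u_i|^2$ and $|u_j'|^2$. The corresponding Gaussian moments vanish exactly.

By (F3) and Khintchine's inequality, all the factors have bounded moments. The entries of $u_i$ are $O(P^{-1/2})$, so Newton's identities give

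$$H_k(u_i\cdot g)=k!\sum_{|A|=k}u_i^Ag^A+O(P^{-1/2})(1+|u_i\cdot g|)^k,$$

where $u^A=\prod_{\mu\in A}u^\mu$. The error is negligible in (17).

Suppose that $k\ge1$. Write $R_j(\xi_i)=\phi_j'H_p(W_{ij})H_l(u_j'\cdot g_{ij})$, so that $R_j$ is a polynomial of bounded degree and bounded $L^2$ norm. Put

$$\Psi_A(y)=y^A\,\mathbb E_j\big[\xi_j^AR_j(y)\big].$$

The dual form of (F3) gives $\sum_A\Psi_A(y)^2\le2\,\mathbb E_jR_j(y)^2$. Hence $\sum_A\mathbb E\Psi_A^2=O(1)$.

For $|A'|=k-1$, let $\Psi^{A'}$ have coordinates $\Psi_{A'\cup\{\mu\}}$ for $\mu\notin A'$, and zero otherwise. Up to a constant factor and $o(1)$, the moment in (17) equals

$$\mathbb E_i\Big[\phi_i\sum_{A'}u_i^{A'}\;u_i\cdot\Psi^{A'}(\xi_i)\Big].$$

Since $\sum_{A'}(u_i^{A'})^2=O(1)$, Cauchy–Schwarz and (L2) bound its square by $O(\delta^2)\sum_{A'}\mathbb E|\Psi^{A'}|^2=O(\delta^2)$.

The case $l\ge1$ is symmetric. If $k=l=0$, the moment is, up to $o(1)$,

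$$p!\,P^{-p/2}\sum_{|A|=p}\mathbb E_i[\phi_i\xi_i^A]\;\mathbb E_j[\phi_j'\xi_j^A],$$

which is $O(P^{-p/2})$ by (F3). ∎

## B Regularity of the large parts

We prove Lemma 5. Here constants may depend on $f$. Fix $G$. The bound on $\Delta(J_S)$ follows from (F2).

Fix a neuron and one of its $e^{\sigma C}$ possible large rows. Consider the conditional probability, given $\xi$, of each value of $f(\hat z_i^\mu)$, and the conditional mean of $f(\hat z_i^\mu)\zeta_i^\mu$. As functions of $\xi$, these are i.i.d. in $\mu$ and uniformly subgaussian.

For small $\sigma$, a union bound over $Ne^{\sigma C}$ choices puts all their row averages within any prescribed distance of their expectations. Given $\xi$, Hoeffding's inequality controls the frequencies in each row. Chebyshev's inequality controls $\overline{f(\hat z)\zeta}$, whose conditional variance is $O(1/NP)$. With Lemma 4, this proves (L1) and the inequality in (11).

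For (L2), split $f(\hat z)-m=\lambda'+\lambda''$, where $\lambda'$ is the conditional mean given $\xi$. Condition (L2) bounds an operator norm. Up to a factor of two, we may therefore test it on a $1/2$-net of the maps with $\mathbb E|\Psi|^2=1$. This net has $\exp(N^{o(1)})$ elements, and each satisfies $\sup|\Psi|^2\le(P+1)^D=N^{o(1)}$.

Fix $\Psi$ in the net. Let $A_i$ be the maximum of $P^{-1}(\lambda_i'\cdot\Psi(\xi_i))^2$ over all large rows at $i$. Given $\xi_i$, the coordinates of each $\lambda_i'$ are independent, centered and bounded. The subgaussian maximal inequality gives $\mathbb EA_i=O(\sigma+1/P)$.

Changing one vector $\xi_j$ affects at most $C+1$ of the $A_i$, and moves their average by at most $N^{-1+o(1)}$. By bounded differences, this average is $O(\sigma)$ except with probability $\exp(-N^{1-o(1)})$. A union bound over the net handles $\lambda'$ for all large parts at once.

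Given $\xi$ and the large part, the entries of $\lambda''$ are independent, centered and bounded. By (F3), its quadratic form in (L2) has mean $O(1/P)$. The same concentration and net argument makes it $o(1)$, except with probability $\exp(-N^{1-o(1)})$. Taking $\sigma$ small compared with $\delta^2$ proves (L2).

For the empty part, $\lambda'=0$ and $\hat z$ is independent of $\xi$, so only (F3) is needed. ∎
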